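# Progressive Price Caps without Subsidy: Sharp Conditions and Arbitrary Fixed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator can tax, but cannot subsidize, a monopolist that has strictly concave revenue and privately knows its marginal cost. Wei and Zou (2025) obtain a progressive price cap when the cost density is nonincreasing and log-concave, demand is strictly log-concave, and the fixed cost is small. We show that the optimal unit tax is nondecreasing in price for all nonincreasing densities and all fixed costs *if and only if* consumer surplus is log-concave in price on the elastic part of demand. For these densities, a strict version of the condition makes the optimum either a progressive or a hard price cap, and an explicit test decides which. The same two forms are the only optima for every log-concave density, monotone or not, if monopoly pass-through lies between its average and one. Log-concave demand alone is not enough: for a utilitarian regulator, every smooth positive density that rises somewhere yields a nonmonotone tax under some log-concave demand.

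**Keywords:** monopoly regulation, no subsidy, price cap, fixed cost, pass-through

**JEL Classification Codes:** D82, L43, L51

## 1 Introduction

Industries are often regulated because a large fixed cost leaves room for only one firm. If the regulator may not pay that firm, the fixed cost and the firm's information rent must both come out of sales. She can still tax. Should the tax rise with the firm's price, and does it ever accomplish more than a ceiling?

Wei and Zou (2025) study this problem in the model of Baron and Myerson (1982). Their main result, Proposition 2, gives conditions under which intervention takes the form of a *progressive price cap*, a unit tax that is zero up to a benchmark price and strictly increasing beyond it. They require a nonincreasing and log-concave cost density, strictly log-concave demand, and a fixed cost below an unspecified threshold. This leaves out markets with substantial fixed costs, as well as bell-shaped beliefs about cost.

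We keep their model, including strictly concave revenue, and ask three questions.

First, what makes the optimal tax monotone? For nonincreasing densities, it is enough that consumer surplus be log-concave in price where demand is elastic (Proposition 1). Neither the density nor demand need be log-concave, and the fixed cost is arbitrary. Both remaining assumptions are tight (Proposition 2). Any demand that violates the surplus condition yields a locally decreasing tax for some fixed cost and some truncated exponential density. For a utilitarian regulator, any smooth positive density that rises somewhere does so for some log-concave demand.

Second, when is the tax actually paid? With a nonincreasing density and the strict surplus condition, the optimum is a progressive cap or a hard cap. Proposition 3 separates the cases by a test on primitives. The test always selects the progressive cap when the fixed cost is small, which recovers Wei and Zou's result.

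Third, what if the density has an interior mode? The optimum is again a progressive or a hard cap for every log-concave density and every fixed cost, provided pass-through lies between its average and one (Proposition 4). Linear demand satisfies this condition. The result therefore covers the truncated normal example that Wei and Zou solve numerically.

**Related Literature.** The closest work is Wei and Zou (2025). The model, the notion of a progressive cap, the adjusted cost in (3), and the division of types into four segments are theirs. They establish progressivity by showing that the firm's markup falls with cost. We instead bound its operating profit by consumer surplus, which is what allows any fixed cost. Our proofs do not use their results, and Section 3 corrects two of their statements about the marginal active type.

Without transfers, conditions for price caps to be optimal are given by Alonso and Matouschek (2008), Amador and Bagwell (2022), Kolotilin and Zapechelnyuk (2025), and Kleiner (2026). Zou (2026) studies regulation through capacity. Our Lemma 1 adapts Kleiner's characterization of feasible indirect utilities as the convex functions below the full-discretion payoff. It produces a majorization constraint of the kind studied by Kleiner, Moldovanu, and Strack (2021) and Kang and Watt (2024). We use cumulative multipliers as in Jullien (2000) and Amador and Bagwell (2013). The reading of a surplus ratio as average pass-through comes from Weyl and Fabinger (2013).

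## 2 Environment

A firm produces $q\in[0,q_{max}]$ at cost $cq+k\mathbf 1_{q>0}$. The fixed cost $k$ is public. The marginal cost $c\in[0,1]$ is private, with distribution $F$ and density $f$. Inverse demand is $P$ and demand is $D=P^{-1}$. Revenue, gross value, and consumer surplus are
$$R(q)=qP(q),\qquad V(q)=\int_0^qP(x)\,dx,\qquad S(q)=V(q)-R(q).$$

**Assumption 1.** (i) $P$ is continuous and strictly decreasing, is $C^2$ on $(0,q_{max}]$, and has $P(0)=\bar v<\infty$ and $P(q_{max})=0$. (ii) $R$ is strictly concave and $0\le k<\max R$. (iii) $f$ is continuous on $[0,1]$, and positive and $C^1$ on $(0,1)$.

This assumption holds throughout. "Every fixed cost" means every $k$ allowed by (ii).

The regulator commits to a unit tax $\tau(p)\ge0$. A firm that posts $p$ sells $D(p+\tau(p))$, which is zero if $p+\tau(p)\geq\bar v$. Tax revenue is returned to consumers. The regulator maximizes the expectation of consumers' payoff plus $\alpha\in[0,1]$ times profit. Write $\beta=1-\alpha$.

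### 2.1 Preliminary analysis

A tax policy induces an output schedule $q(c)$ and a profit schedule $\Pi(c)$. By the usual envelope argument, incentive compatibility and participation mean that $q$ is nonincreasing, $\Pi(c)=\Pi(1)+\int_c^1q$, and $\Pi(1)\ge0$. Such a mechanism is *feasible* if it needs no subsidy:
$$\Pi(c)\le R(q(c))-cq(c)-k\mathbf 1_{q(c)>0}\quad\text{for all }c.\tag{NS}$$
It is *optimal* if, among feasible mechanisms, it maximizes
$$W=\int_0^1\Big[\big(V(q)-k\mathbf 1_{q>0}-cq\big)f-\beta Fq\Big]dc-\beta\Pi(1).$$
We identify mechanisms that agree almost everywhere.

Let $b=\sup\{c:q(c)>0\}$ be the marginal active type. For $c<b$, the consumer price, the firm price, and the unit tax are
$$v(c)=P(q(c)),\qquad p(c)=c+\frac{\Pi(c)+k}{q(c)},\qquad t(c)=v(c)-p(c).$$

Let $q_M(c)$ maximize $R(q)-cq$, and let $\Pi_M(c)=\max_q\{R(q)-cq\}-k$. Under laissez-faire, type $c$ produces $q_M(c)$ if $\Pi_M(c)\geq0$. Set $q_0=q_M(0)$, so that $(0,q_0]$ is the elastic part of demand.

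**Lemma 1.** *Let $q:[0,b]\to[0,q_{max}]$ be nonincreasing, let $\Pi(c)=\int_c^bq$, and let $g(c)=R(q(c))-cq(c)-k-\Pi(c)$. Then $g\ge0$ on $[0,b]$ if and only if $g(0)\ge0$, $g(b)\ge0$, and $\Pi\le\Pi_M$ on $[0,b]$.*

Apart from the two endpoints, then, (NS) says only that no active type earns more than it would without regulation. Proofs are collected in the appendices.

Three functions describe demand:
$$m(q)=S'(q)=-qP'(q),\qquad \rho(q)=\frac{P'(q)}{R''(q)},\qquad r(q)=\frac{S(q)}{q\,m(q)},$$
with $\rho=\infty$ where $R''=0$. For an unregulated firm that chooses $q$, these are its markup, its pass-through rate, and the ratio of consumer surplus to its operating profit. Strict concavity of $R$ implies that $m>0$, that $m(0+)=0$, and that $qm(q)$ is strictly increasing. We also have
$$(qm)'=\frac m\rho,\qquad m'=\frac mq\Big(\frac1\rho-1\Big),\qquad r'=\frac1q\Big(1-\frac r\rho\Big).\tag{1}$$
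When $\rho$ is finite, the first identity shows that $r(q)$ is a weighted average of $\rho$ over $(0,q)$.

### 2.2 Discussion

Our main condition is
$$r(q)\le1\quad\text{for all }q\in(0,q_0].\tag{CS}$$
It says that $S(q)/q$ is nondecreasing on this range. Since $\frac{d}{dp}\log S(D(p))=-q/S(q)$, it is equivalent to log-concavity of consumer surplus in price on $[P(q_0),\bar v)$. We say that (CS) holds *strictly* if $r<1$ on $(0,q_0]$.

Demand is log-concave exactly when $m$ is nondecreasing. Because $m(0+)=0$, this implies that (CS) holds strictly. The converse fails: (CS) involves only $P$ and $P'$, whereas log-concavity restricts $P''$. For buyers' valuations, the difference is that between decreasing mean residual life and an increasing hazard rate (Bagnoli and Bergstrom, 2005).

We consider deterministic mechanisms, since these are what a tax schedule implements.

## 3 Optimal Regulation

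**Definition 1.** Suppose $\tau(p)=0$ for all $p$ up to a benchmark $\hat p>0$. The policy is

1. a *monotone price cap* if $\tau$ is nondecreasing;
2. a *progressive price cap* if $\tau$ is positive and strictly increasing above $\hat p$, and a positive measure of types sell at prices above $\hat p$;
3. a *hard price cap* if no price above $\hat p$ generates sales.

We give the same names to the mechanisms that these policies implement. Part 2 is Wei and Zou's definition, strengthened to require that the tax be paid.

### 3.1 Price caps as the optimal regulation

**Proposition 1.** *Let $f$ be nonincreasing, and let $\alpha$ and $k$ be arbitrary.*

*(i) If (CS) holds, an optimal mechanism exists, and every optimal mechanism is a monotone price cap.*

*(ii) If (CS) holds strictly, in particular if $D$ is log-concave, every optimal mechanism is a progressive or a hard price cap with $\hat p<P(q_0)$. There is $\hat c\in(0,b]$ such that types below $\hat c$ post $\hat p$ and types in $(\hat c,b)$ post more. For some $\eta>0$, the consumer price of every active type is*
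$$v(c)=\max\{\hat p,\psi_\eta(c)\},\tag{2}$$
*where*
$$\psi_\eta(c)=c+\frac{\beta F(c)+\eta}{f(c)}.\tag{3}$$

In part (ii) the benchmark is below every monopoly price. Hence no type keeps its laissez-faire price, and we need not assume that intervention is desirable.

**Economic Interpretation.** Move to a type whose output is smaller by a small fraction $\epsilon$. The consumer price rises by $\epsilon\, m(q)$. Incentive compatibility raises the firm price by $\epsilon(\Pi+k)/q$. The tax therefore rises exactly when $\Pi+k<qm(q)$.

At the marginal active type, $\Pi=0$, and a taxed firm is kept in the market only if $S\ge k$. As cost falls from there, rent grows at rate $q$. With a nonincreasing density, the consumer price of taxed types falls at least one for one with cost, so $S$ grows at least as fast. Thus $\Pi+k\le S$ for every taxed type, whatever the fixed cost. Condition (CS) supplies the remaining inequality $S\le qm$.

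Neither assumption can be relaxed, in the following sense.

**Proposition 2.** *In each case below an optimal mechanism exists, and in every optimal mechanism the unit tax strictly decreases in the firm price over an interval of types.*

*(i) $P$ is any inverse demand violating (CS), $\alpha$ is arbitrary, and $k$ and a density $f\propto e^{-c/\sigma}$, $\sigma>0$, are suitably chosen.*

*(ii) $f$ is any positive $C^1$ density on $[0,1]$ that is not nonincreasing, $\alpha=1$, $k=0$, and a log-concave demand is suitably chosen.*

Thus (CS) is necessary and sufficient for monotone caps to be optimal for all nonincreasing densities and all fixed costs. Among positive $C^1$ densities, the nonincreasing ones are exactly those for which monotone caps are optimal for all demands satisfying (CS), all $\alpha$, and all $k$.

### 3.2 Progressive versus hard caps

Let $q_S$ solve $S(q_S)=k$. For $k>0$, let $B(q)=P(q)-k/q$ be the type that breaks even when it sells $q$ untaxed. Define
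$$q^\dagger=\min\{q\ge q_S:B(q)\le1\},\qquad b^\dagger=B(q^\dagger),\qquad a^\dagger=k/q^\dagger.$$

**Proposition 3.** *Let $f$ be nonincreasing and let (CS) hold strictly. If $k=0$, the optimum is a progressive cap. If $k>0$, it is a progressive cap when*
$$b^\dagger>0\quad\text{and}\quad\big[m(q^\dagger)-a^\dagger\big]\big[a^\dagger f(b^\dagger)-\beta F(b^\dagger)\big]<a^\dagger F(b^\dagger)+\alpha\int_0^{b^\dagger}F,\tag{PC}$$
*and otherwise every optimum is a hard cap. Condition (PC) holds for all sufficiently small $k>0$.*

*In the progressive case the optimum is unique. The active types are those with $\psi_\eta(c)<P(q_S)$, and $\hat q=D(\hat p)$ and $\eta$ satisfy*
$$\eta R'(\hat q)+\int_0^1[\hat p-\psi_\eta]^+f\,dc=0,\qquad\int_0^1q\,dc=R(\hat q)-k.\tag{4}$$

**Economic Interpretation.** Suppose $0<b^\dagger<1$, and let the regulator permit only the price at which consumer surplus equals the fixed cost. Condition (PC) says that she would gain by lowering this price slightly. The types driven out by a lower price are then worth keeping at a reduced scale, and the tax lets her keep them.

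**Relation to Alternative Regulatory Environments.** If a progressive cap excludes some types, its cutoff satisfies $S(q(b))=k$. This is the shutdown rule of Baron and Myerson (1982), applied to the adjusted cost (3). It replaces the condition $q(b)[P(q(b))-b]=k$ in Wei and Zou's appendix, which for $k>0$ would leave the marginal type untaxed. When (PC) fails, the optimum collects no tax. It then also solves the deterministic no-transfer problem of Amador and Bagwell (2022).

**Linear Demand and Uniform Cost.** Let $P(q)=1-q$, $f=1$, and $\alpha=1$, so that $k\in[0,1/4)$. Condition (PC) reduces to $k<14-8\sqrt3\approx0.144$. In that range (4) holds with $\eta=2-\sqrt3$ and $\hat p=2\sqrt3-3$, and the optimal tax is
$$\tau(p)=p-\hat p\qquad\text{for }\hat p<p\le\sqrt3-1-\sqrt{k/2}.$$
Higher prices are taxed prohibitively. A larger fixed cost changes neither the benchmark nor the tax rate. It shortens the range of taxed prices, which disappears at $k=14-8\sqrt3$.

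### 3.3 Densities that rise before they fall

By Proposition 2(ii), rising densities call for more than log-concave demand. The following pass-through condition suffices:
$$r(q)\le\rho(q)\le1\quad\text{for all }q\in(0,q_0].\tag{PT}$$
It holds for every log-concave demand whose pass-through is nonincreasing in price. Examples are $P(q)=\bar v-aq^\gamma$ with $a,\gamma>0$, for which $r=\rho=1/(1+\gamma)$.

**Proposition 4.** *Suppose (PT) holds and $[f'/f]^+$ is nonincreasing, as it is for every log-concave density. For every $\alpha$ and $k$, an optimal mechanism exists, and every optimal mechanism is a progressive or a hard price cap. It is progressive if $k=0$.*

*There are cutoffs $0\le c_L\le\hat c\le b$ such that types below $c_L$ post their monopoly prices, types in $[c_L,\hat c]$ post the benchmark, types in $(\hat c,b)$ are taxed, and types above $b$ are excluded. Laissez-faire is not optimal.*

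**Laissez-Faire.** Proposition 1 of Wei and Zou states that laissez-faire is optimal if and only if
$$h(c)=m(q_M(c))f(c)-\beta F(c)\tag{5}$$
is nondecreasing over the types that are active without regulation. The "if" part is not correct as stated.

Take $P(q)=1-q$, $f\propto e^{2c}$, $k=1/16$, and $\alpha=1$. The active types are $[0,1/2]$, and $h$ is nondecreasing there. Yet Proposition 4 applies. To see the improvement directly, impose a hard cap at $3/4-\epsilon$. To leading order, it excludes an interval of length $4\epsilon^2$, which costs $f(1/2)\epsilon^2/8$. It also raises output on an interval of length $2\epsilon$, which gains $f(1/2)\epsilon^2/4$.

## 4 Conclusion

With a nonincreasing cost density, the operating profit of a taxed firm never exceeds the consumer surplus it creates. Log-concavity of consumer surplus is exactly what turns this bound into a monotone tax for all such densities and all fixed costs. Under the strict condition, (PC) determines whether the tax is paid or the cap is hard.

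Some questions remain. Condition (PT) cannot be weakened to log-concavity of demand, but we do not claim that it is necessary. The test (PC) is established only for nonincreasing densities. We have also not studied random shutdown.

## Appendix A. Proof of Lemma 1

Necessity follows from the definition of $\Pi_M$. For sufficiency, fix $c$. Convexity gives $\Pi(x)\ge\Pi(c)-(x-c)q(c)$, so
$$g(c)\ge R(q(c))-xq(c)-k-\Pi(x)\qquad\text{for all }x\in[0,b].$$
Take $x$ to be the point of $[0,b]$ nearest to $R'(q(c))$.

- If $x=R'(q(c))$, the right side is $\Pi_M(x)-\Pi(x)\ge0$.
- If $R'(q(c))<0$, then $R(q(c))\ge R(q(0))$, so the right side is at least $g(0)$.
- If $R'(q(c))>b$, then $R(q)-bq$ increases on $[q(b),q(c)]$, so the right side is at least $g(b)$. ∎

## Appendix B. Proof of Propositions 1–4

We derive necessary conditions for a relaxed problem, and then check that its solutions satisfy (NS).

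### The relaxed problem

Let $\bar R(q)=R(\max\{q,q_0\})$. This function is $C^1$, nonincreasing, and at least $R$. Choose $b\in[0,1]$ and a nonincreasing $q:[0,b]\to[0,q_{max}]$, continuous at $0$ and $b$, to solve
$$\begin{gathered}\max\int_0^b\big[(V(q)-k-cq)f-\beta Fq\big]dc\\ \text{subject to}\quad\Pi\le\Pi_M\text{ on }[0,b],\qquad\Pi(0)+k\le\bar R(q(0)),\end{gathered}\tag{RP}$$
where $\Pi(c)=\int_c^bq$. Every feasible mechanism with $\Pi(1)=0$ is admissible.

A solution exists. By Helly's theorem, a maximizing sequence, extended by zero, has a subsequence with $b_n\to b$ and $q_n\to q$ pointwise. The objective and $\Pi$ converge by dominated convergence. The second constraint is preserved because $q(0+)\le\liminf q_n(0)$ and $\bar R$ is nonincreasing.

Laissez-faire output gives a positive value, so $b>0$. Lowering $b$ preserves the constraints, so we take $q>0$ on $[0,b)$. If $k>0$, then $q(b)>0$, since dropping the types with $V(q)<k$ would raise the objective. Also $q(0)<q_{max}$, because $\bar R(q(0))>0$.

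Fix a solution. Let $K\subseteq[0,b]$ be the support of the measure $-dq$, and define
$$C=\{c\in[0,b]:\Pi(c)=\Pi_M(c)\},\qquad Z(c)=q(c)m(q(c))-\Pi(c)-k.$$

**Lemma B.1.** *There are $\eta\ge0$ and a finite measure $\Gamma\ge0$ supported on $C$ such that, with*
$$\Lambda(c)=\eta+\Gamma([0,c]),\qquad\psi(c)=c+\frac{\beta F(c)+\Lambda(c)}{f(c)},$$
$$Y(c)=\eta\bar R'(q(0))+\int_0^c\big[(v(x)-x)f(x)-\beta F(x)-\Lambda(x)\big]dx,$$
*the following hold.*

*(a) $Y\le0$ on $[0,b]$, and $Y=0$ on $K\cup\{b\}$.*

*(b) $\Lambda>0$ on $(0,b]$, $f(b)>0$, $b<\bar v$, $q(0)\ge q_0$, and $\Pi(0)+k=R(q(0))$, that is, $t(0)=0$. The statements $Y(0)=0$, $q(0)=q_0$, and $0\in C$ are equivalent.*

*(c) $q$ is continuous. On $C\cap[0,b)$ we have $q=q_M$ and $Z=t=0$. On $(K\setminus C)\cap(0,b)$ we have $v=\psi$.*

*(d) If $b\in K$, then $S(q(b))\ge k$. If $b\notin C$, then $\psi(b)\le v(b)$. If $b\notin C$ and $b<1$, then $S(q(b))\le k$.*

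**Proof.** *Multipliers.* Let $A(q)=(V(q)-k)/q$, with $A(0)=\bar v$ if $k=0$. Take $\phi=\tilde q-q$, where $\tilde q\geq0$ is bounded, nonincreasing, and continuous at $0$ and $b$. Take $\theta\ge0$. If $b<1$, $b\notin C$, and $q(b)>0$, allow any $\theta\in\mathbb R$, and extend $q$ and $\phi$ beyond $b$ as constants.

For small $\epsilon>0$, define $b_\epsilon$ by $\int_{b_\epsilon}^bq=\epsilon\theta$, and consider $q+\epsilon\phi$ on $[0,b_\epsilon]$. Since $b_\epsilon\to b$, profit changes by $\epsilon(\int_c^b\phi-\theta)+o(\epsilon)$, uniformly in $c\le\min\{b,b_\epsilon\}$. Define
$$\begin{aligned}
L_0&=\int_0^b[(v-c)f-\beta F]\phi\,dc-\theta\big[(A(q(b))-b)f(b)-\beta F(b)\big],\\
L_1(c)&=\Pi_M(c)-\Pi(c)-\int_c^b\phi+\theta,\\
L_2&=\bar R(q(0))-k-\Pi(0)+\bar R'(q(0))\phi(0)-\int_0^b\phi+\theta.
\end{aligned}$$
The objective changes by $\epsilon L_0+o(\epsilon)$. The slack in each constraint becomes $(1-\epsilon)$ times its old value, plus $\epsilon L_i+o(\epsilon)$. If $\theta<0$, the constraint holds on $(b,b_\epsilon]$ because $\Pi_M(b)>0$. Optimality therefore rules out that $L_0$, $\min L_1$, and $L_2$ are all positive.

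The triples $(L_0,L_1,L_2)$ form a convex subset of $\mathbb R\times C[0,b]\times\mathbb R$ that misses the open positive cone. Separation and the Riesz representation theorem give nonnegative $(\kappa,\Gamma,\eta)$, not all zero, with
$$\kappa L_0+\int L_1\,d\Gamma+\eta L_2\le0\quad\text{for all }(\phi,\theta).$$
The choice $(0,1)$ shows that $\kappa>0$, so set $\kappa=1$. The choice $(0,0)$ shows that $\Gamma$ is supported on $C$, and that the second constraint binds if $\eta>0$. Varying $\phi$ and $\theta$ separately, and using Fubini's theorem, gives
$$Y(0)\phi(0)+\int_0^bY'\phi\,dc\le0,\tag{6}$$
$$(A(q(b))-b)f(b)\ge\beta F(b)+\Lambda(b).\tag{7}$$
Equality holds in (7) when negative $\theta$ is allowed.

*(a)* Taking $\phi=\mathbf 1_{[0,c]}$ in (6) gives $Y\le0$. Taking $\phi=\pm q$ and integrating by parts gives $q(b)Y(b)+\int Y\,d(-q)=0$. Hence the continuous function $Y$ vanishes on $K$. It vanishes at $b$ as well, since either $q(b)>0$ or $b\in K$.

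*(b)* If $\Lambda=0$ near $0$, then $Y(c)\ge(v(0)-2c)F(c)>0$ for small $c>0$, contradicting (a). So $\Lambda>0$ on $(0,b]$. Then (7) gives $f(b)>0$ and $b<A(q(b))\le\bar v$.

Positivity of $\Lambda$ also means that $\eta>0$ or $0\in C$. In either case $\Pi(0)+k=\bar R(q(0))$. If $q(0)<q_0$, then $\Pi(0)=\Pi_M(0)$ and $\Pi>\Pi_M$ just above $0$, which is impossible. So $q(0)\ge q_0$ and $\Pi(0)+k=R(q(0))$. Thus $0\in C$ if and only if $q(0)=q_0$, and then $Y(0)=0$. Otherwise $\eta>0$ and $Y(0)=\eta R'(q(0))<0$.

*(c)* At $c\in C\cap(0,b)$, the convex function $\Pi$ touches the differentiable function $\Pi_M$ from below. So $q$ is continuous there and equals $q_M(c)$, which gives $Z=t=0$. The case $c=0$ follows from (b).

At $c\in(K\setminus C)\cap(0,b)$, the function $\psi$ is continuous and $Y$ has a maximum. Since $Y'=(v-\psi)f$, we obtain $v(c-)\ge\psi(c)\ge v(c+)$. As $v$ is nondecreasing, all three are equal. Off $K$, the function $q$ is locally constant.

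*(d)* Inequality (7) says that $\psi(b)\le A(q(b))$. For $q>0$ we have $A(q)-P(q)=(S(q)-k)/q$. If $q(b)=0$, then $k=0$ and both claims about $S$ are trivial.

If $b\in K$, there are points $c\in K$ increasing to $b$. At each of them $Y'(c+)\le0$, so $v(c)\le\psi(c)$. Hence $v(b)\le\psi(b)\le A(q(b))$, which gives $S(q(b))\ge k$.

If $b\notin C$, then $\psi$ is continuous at $b$, and $Y'(b-)\ge0$ gives $\psi(b)\le v(b)$. If also $b<1$ and $q(b)>0$, then (7) is an equality. So $A(q(b))\le v(b)$, which gives $S(q(b))\le k$. ∎

Because $q$ is continuous and $d\Pi=-q\,dc$, the chain rule gives, on $[0,b)$,
$$dp=\frac{\Pi+k}{q^2}(-dq),\qquad dt=\frac Z{q^2}(-dq).\tag{8}$$
If $q(c)\ge q_0$, then $\Pi(c)+k\le R(q(0))\le R(q(c))\le q(c)m(q(c))$. The first inequality is strict for $c>0$. Hence
$$Z(0)\ge0,\qquad Z(c)>0\ \text{ whenever }c>0\text{ and }q(c)\ge q_0.\tag{9}$$

**Lemma B.2.** *(a) If every solution of (RP) has $t\ge0$, the optimal mechanisms are exactly the solutions of (RP).*

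*(b) A solution with nondecreasing $t$ is a monotone cap. It is a hard cap if $t\equiv0$. It is a progressive cap if, for some $\hat c<b$, $t$ is zero on $[0,\hat c]$ and strictly increasing on $[\hat c,b)$.*

**Proof.** (a) Subtracting $\Pi(1)$ from a feasible mechanism's profit schedule preserves feasibility and does not lower welfare. The solutions of (RP) are feasible by hypothesis, so the two problems have the same value. If an optimal mechanism had $\Pi(1)>0$, the subtraction would give a solution of (RP) with $t(0)>0$. This contradicts Lemma B.1(b).

(b) By (8), $p$ is continuous and nondecreasing, and types with the same firm price pay the same tax. Set $\tau(p(c))=t(c)$, extended continuously to $p(b-)$. Set $\tau=0$ below $p(0)$, and $\tau(p)=\bar v+p$ above $p(b-)$.

Prices in $[p(0),p(b-)]$ reproduce the options of the direct mechanism, and higher prices sell nothing. A price below $p(0)$ sells more than $q(0)\ge q_0$, so every type prefers $p(0)$ to it. Thus $\tau$ implements the solution and has the stated form. ∎

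Write $\lambda=f'/f$ and $\lambda^+=\max\{\lambda,0\}$. Wherever $\Lambda$ is locally constant,
$$\psi'=1+\beta-(\psi-c)\lambda.\tag{10}$$

**Lemma B.3.** *Suppose $\lambda^+$ is nonincreasing, and read $\lambda^+(0)$ as its limit.*

*(a) If $q$ is constant on $[s,s']$ with $s<s'$ and $Y(s)=Y(s')=0$, then $(v(s)-s)\lambda^+(s)>1+\beta$.*

*(b) If $s\in K\setminus C$, then $q$ is not constant on any interval $[s,s']$ with $s<s'\le b$.*

*(c) If (CS) holds strictly, then $b\notin C$.*

**Proof.** (a) Since $Y\le0$, we have $Y'(s+)\le0\le Y'(s'-)$. The second inequality and $\Lambda>0$ give $v(s)>s'$. On $(s,s')$,
$$Y'=(v(s)-c)f-\beta F-\Lambda.$$
The first two terms have derivative $f\,[(v(s)-c)\lambda-1-\beta]$. If the claim failed, this would be negative throughout $(s,s')$. As $\Lambda$ is nondecreasing, $Y'$ would be strictly decreasing, a contradiction.

(b) Suppose $q$ is constant on $[s,s']$, and take $s'$ maximal. Then $s'\in K\cup\{b\}$, so (a) applies. Since $q$ is continuous, $s$ is a limit from the left of points of $K\setminus C$. At these points and at $s$, the function $\psi$ equals the nondecreasing function $v$. Hence $\psi'(s)\ge0$. By (10), this contradicts (a).

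(c) Suppose $b\in C$. Since $\Pi\le\Pi_M$ with equality at $b$, we have $q(b)\le q_M(b)$. Also $q_M(b)>0$ because $b<\bar v$. From $\Pi_M(b)=0$,
$$k=q_M(b)\,m(q_M(b))>S(q_M(b))\ge S(q(b)).$$
So $b\notin K$ by Lemma B.1(d). Since $q(b)<q_0\le q(0)$, the point $s=\max K$ exists, and $q$ is constant on $[s,b]$. Then $q(s)\le q_M(b)<q_M(s)$, so $s\notin C$. This contradicts (b). ∎

The last lemma verifies a candidate optimum. Let $U(q)=V(q)-k\mathbf 1_{q>0}$. For $0\le y<P(q_S)$, the unique maximizer of $U(q)-yq$ is $D(y)$. For $y>P(q_S)$ it is $0$. For $y=P(q_S)$ the maximizers are $0$ and $q_S$.

**Lemma B.4.** *Let $\eta>0$, let $\psi_\eta$ be strictly increasing, and let $\psi_\eta(0)<\hat p<P(q_S)$. Set $q^*=D(\max\{\hat p,\psi_\eta\})$ where $\psi_\eta<P(q_S)$, and $q^*=0$ elsewhere. If $q^*$, with $\Pi(1)=0$, is feasible and satisfies (4), it is the unique optimal mechanism.*

**Proof.** Take any feasible mechanism with some production, and write $q(0)$ for $q(0+)$. By (NS), $\int_0^1q\le R(q(0))-k$. Hence
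$$W\le\int_0^1[U(q)-\psi_\eta q]f\,dc+\eta\,[R(q(0))-k],$$
with equality for $q^*$. For almost every $c$, the quantity $q^*(c)$ uniquely maximizes $U(q)-\max\{\hat p,\psi_\eta(c)\}\,q$. Therefore
$$[U(q)-\psi_\eta q]-[U(q^*)-\psi_\eta q^*]\le[\hat p-\psi_\eta]^+(q-q^*)\le[\hat p-\psi_\eta]^+(q(0)-\hat q),$$
and the first inequality is strict where $q\ne q^*$. Integrate against $f$, and use $R(q(0))-R(\hat q)\le R'(\hat q)(q(0)-\hat q)$. By (4), the resulting bound on the welfare difference is zero. ∎

### Proof of Proposition 1

Take any solution of (RP). Since $\lambda^+=0$, Lemma B.3(a) rules out gaps in $K\cup\{b\}$. So
$$K\cup\{b\}=[\hat c,b]\ \text{ for some }\hat c,\quad\text{and }q\text{ is constant on }[0,\hat c].\tag{11}$$
This step does not use (CS).

Suppose $\hat c<b$. Then $b\in K$ and $Y=0$ on $[\hat c,b]$, so $v=\psi$ on $[\hat c,b)$. Since $f$ is nonincreasing and $\Lambda$ is nondecreasing, $v(c)-c$ is nondecreasing there. Using Lemma B.1(d) and $dS=-q\,dv$, we obtain for $c\in[\hat c,b)$
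$$S(q(c))-k\ \ge\ S(q(c))-S(q(b))=\int_c^bq\,dv\ \ge\ \int_c^bq\,dx=\Pi(c).\tag{12}$$

(i) On $[\hat c,b)$ we have $Z\ge0$. This follows from (12) and (CS) where $q\le q_0$, and from (9) elsewhere. By (8), $t$ is nondecreasing. Since $t(0)=0$, Lemma B.2 applies.

(ii) If $Y(0)=0$, then Lemma B.3(a) gives $\hat c=0$, while Lemma B.1 gives $q(0)=q_0$ and $Z(0)=0$. This contradicts (12) and $r(q_0)<1$. So $Y(0)<0$, and hence $\hat c>0$, $\eta>0$, $q(0)>q_0$, and $0\notin C$.

The argument in (i) now gives $Z>0$ on $[\hat c,b)$. By (8) and Lemma B.2, the solution is a progressive cap if $\hat c<b$ and a hard cap if $\hat c=b$. Its benchmark is $\hat p=P(q(0))<P(q_0)$.

A point $c\in C\cap(0,b)$ would have $q(c)=q_M(c)<q(0)$. It would then lie in $(\hat c,b)$ and have $Z(c)=0$, which is impossible. By Lemma B.3(c), $b\notin C$. So $C$ is empty and $\psi=\psi_\eta$, a strictly increasing function. If $\hat c<b$, then $\psi_\eta(\hat c)=\hat p$. If $\hat c=b$, then $\psi_\eta(b)\le\hat p$ by Lemma B.1(d). This proves (2). ∎

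### Proof of Proposition 2

**(i)** We first find $q_1<q_0$ with $r(q_1)>1$ and $S(q_1)<R(q_1)$. Near zero, $S<R$. If this holds on all of $(0,q_0)$, take any point of that interval with $r>1$. Otherwise, at the first $q\in(0,q_0)$ with $S=R$ we have $S=R>qm$, and a slightly smaller point works.

Set $k=S(q_1)$ and $f\propto e^{-c/\sigma}$. Let $q_R>q_0$ be the larger root of $R=k$. For each $\sigma$ take any solution of (RP), and let $\sigma\downarrow0$.

For $x$ slightly below $q_R$, pooling the types in $[0,B(x)]$ at output $x$ is admissible. Its value tends to $V(x)-k-\beta xB(x)$, which in turn tends to $V(q_R)-k>0$ as $x\uparrow q_R$. The value of a solution is at most $V(q(0))-k$, and $q(0)<q_R$ by Lemma B.1(b). Hence $q(0)\to q_R$ and $\Pi(0)=R(q(0))-k\to0$.

Now use (11), with $\sigma$ small. If $\hat c=b$, then $q\equiv q(0)>q_1$. If $\hat c<b$, then $q(b)\ge q_1$ by Lemma B.1(d). In both cases $b\le\Pi(0)/q_1\to0$. So eventually $b<1$ and $b\notin C$, and Lemma B.1(d) gives $q(b)\le q_1$. It follows that $\hat c<b$ and $q(b)=q_1$.

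For small $\sigma$, then, every solution has $g(0)=0$ and $g(b)=R(q_1)-k-bq_1>0$. By Lemmas 1 and B.2(a), these solutions are exactly the optimal mechanisms. Finally,
$$Z(b)=q_1m(q_1)-S(q_1)<0.$$
By (8), just below $b$ the tax strictly falls while the firm price strictly rises.

**(ii)** Choose $c_0\in(0,1)$ with $f'(c_0)>0$, and put $\hat c=c_0/2$ and $c_1=3c_0/4$. Fix $\eta>0$ so small that $\psi=c+\eta/f$ satisfies
$$\tfrac12\le\psi'\le2\quad\text{and}\quad\eta/f<c_0/(4e)\qquad\text{on }[0,1].$$
Set $\hat p=\psi(\hat c)$ and
$$M=\hat p+\eta^{-1}\int_0^{\hat c}(\hat p-\psi)f\,dc>\hat c.$$
Take $\delta>0$ with $4\delta<\eta/\max f$ and $\psi(c_1)+\delta<\psi(c_0)$. Let $\chi$ be smooth and nonincreasing, equal to $M$ on $(-\infty,0]$ and to $\delta$ on $[\delta,\infty)$.

For $z\in[\hat p,\psi(c_1)]$, define demand by $D(0)=1$ and
$$-D(y)/D'(y)=\chi(y-z)\qquad\text{for }y\le\psi(1)+1.$$
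Continue $-D/D'$ as a smooth, positive, nonincreasing function that equals $\bar v-y$ near some finite $\bar v$. This demand is log-concave and satisfies Assumption 1. The markup $m$ at price $y$ is $-D(y)/D'(y)$.

Consider $q=D(\max\{\hat p,\psi\})$ on $[0,1]$, with $\Pi(1)=0$. Let $u=\Pi/q$. On $[\hat c,1]$ we have $t=\eta/f-u$, and by (8) the derivative $t'$ has the sign of $m-u$. Moreover,
$$u(c)\le4\delta\qquad\text{whenever }\psi(c)\ge z.\tag{13}$$
Indeed, $\psi$ crosses $[z,z+\delta]$ within an interval of length $2\delta$, and afterward $q$ decays exponentially at rate at least $1/(2\delta)$.

If $z=\hat p$, then (13) gives $t(\hat c)>0$. If $z=\psi(c_1)$, then
$$u(\hat c)\ge\int_{\hat c}^{c_1}e^{-2(x-\hat c)/M}dx\ge\frac{c_0}{4e},$$
so $t(\hat c)<0$. By continuity, choose $z$ with $t(\hat c)=0$. Then $t=0$ on $[0,\hat c]$, so $\Pi(0)=R(\hat q)$. Since $R'(\hat q)=\hat p-M$, both equations in (4) hold.

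The mechanism is feasible. Where $\psi\ge z$, (13) gives $t>0$. Where $\hat p\le\psi<z$, every zero of $t$ has $u=\eta/f<M=m$, and hence $t'>0$. So $t$ cannot become negative. By Lemma B.4, the mechanism is the unique optimum.

Since $f'(c_0)>0$, there are $\epsilon>0$ and $\gamma\in(0,1)$, independent of $\delta$, with $\psi'\le\gamma$ on $[c_0,c_0+\epsilon]$. For small $\delta$,
$$u(c_0)\ge\int_0^\epsilon e^{-\gamma x/\delta}dx=\frac\delta\gamma\big(1-e^{-\gamma\epsilon/\delta}\big)>\delta=m(q(c_0)).$$
Thus $t'<0<p'$ near $c_0$. ∎

### Proof of Proposition 3

Take an optimal mechanism, as described in Proposition 1(ii). Recall that $C$ is empty and that $\hat q=q(0)>q_0$.

*The progressive case.* By Lemma B.1(d), $\psi_\eta(b)=v(b)\le P(q_S)$, with equality if $b<1$. This identifies the active types. The equations in (4) are $Y(\hat c)=0$ and $t(0)=0$. Lemma B.4 gives uniqueness.

*Zero fixed cost.* If $k=0$, a hard cap would have $v(b)=p(b)=b<\psi(b)$. This contradicts Lemma B.1(d).

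*Locating $\hat q$.* Let $k>0$. The increasing function $qm(q)$ exceeds $k$ at $q_0$. By strict (CS), it also exceeds $k$ at $q_S$ if $q_S\le q_0$. Since $B'=(k-qm)/q^2$, the function $B$ is strictly decreasing on $[\min\{q_S,q_0\},q_{max}]$, and $m(q^\dagger)>a^\dagger$.

If the cap is progressive, then $\hat q>q_S$ and $B(\hat q)=\Pi(0)/\hat q\in(0,1)$. Hence $\hat q>q^\dagger$ and $b^\dagger>0$.

If the cap is hard, then $B(\hat q)=b$. When $b<1$, Lemma B.1(d) gives $\hat q\le q_S\le q^\dagger$. When $b=1$, monotonicity of $B$ gives $\hat q\le q^\dagger$.

So the cap is progressive exactly when $\hat q>q^\dagger$, and it is hard if $b^\dagger\le0$. Assume from now on that $b^\dagger>0$.

*A comparison mechanism.* The schedule $q^\dagger\mathbf 1_{[0,b^\dagger]}$ is feasible with zero tax. Call its welfare $W^\dagger$, and let
$$J(c)=(P(q^\dagger)-c)f(c)-\beta F(c),\qquad j=J(b^\dagger).$$
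The function $J$ is nonincreasing up to $P(q^\dagger)$ and nonpositive beyond it. Integration by parts gives
$$\int_0^{b^\dagger}J=a^\dagger F(b^\dagger)+\alpha\int_0^{b^\dagger}F>0.$$
Since $b^\dagger-R'(q^\dagger)=m(q^\dagger)-a^\dagger>0$, condition (PC) says that
$$\Delta:=\int_0^{b^\dagger}J-\big(b^\dagger-R'(q^\dagger)\big)j>0.$$

The comparison schedule maximizes $U(q)-P(q^\dagger)q$ pointwise, because $q^\dagger\ge q_S$, with equality if $b^\dagger<1$. If $\hat q\ne q^\dagger$, the optimal schedule fails to do so on $[0,\hat c]$. In that case
$$0\le W-W^\dagger<\int_0^1J\,\big(q-q^\dagger\mathbf 1_{[0,b^\dagger]}\big)dc.\tag{14}$$

Suppose $j\ge0$. Then $J-j$ is nonnegative below $b^\dagger$ and nonpositive above it. Also $q\le\hat q$, and
$$\int_0^1q-q^\dagger b^\dagger=R(\hat q)-R(q^\dagger)\le R'(q^\dagger)(\hat q-q^\dagger).$$
Writing $J=(J-j)+j$ in (14), we conclude that
$$(\hat q-q^\dagger)\Delta>0\qquad\text{if }j\ge0\text{ and }\hat q\ne q^\dagger.\tag{15}$$

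*The test.* If $\Delta\le0$, then $j>0$, and (15) rules out $\hat q>q^\dagger$. The cap is hard.

If $\Delta>0$, suppose the cap is hard. There are three cases.

- If $\hat q<q^\dagger$ and $j\ge0$, then (15) fails.
- If $\hat q<q^\dagger$ and $j<0$, then $b>b^\dagger$. The right side of (14) is $(\hat q-q^\dagger)\int_0^{b^\dagger}J+\hat q\int_{b^\dagger}^bJ$, which is negative.
- If $\hat q=q^\dagger$, then $b=b^\dagger$. The equation $Y(b)=0$ reads $\int_0^bJ=(b-R'(q^\dagger))\eta$, and $\psi(b)\le v(b)$ reads $\eta\le j$. So $\Delta\le0$.

Each case is contradictory, so the cap is progressive.

*Small fixed costs.* As $k\downarrow0$, we have $a^\dagger\le S(q_S)/q_S\to0$ and $b^\dagger\to\min\{\bar v,1\}$, while $m$ is bounded. If $\beta>0$, the left side of the second inequality in (PC) is eventually negative. If $\beta=0$, it tends to zero and the right side has a positive limit. ∎

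### Proof of Proposition 4

By (1) and (PT), $m$ and $r$ are nondecreasing on $(0,q_0]$, and $r<1$ there. Take any solution of (RP). Let $c_L=\max C$, or $c_L=0$ if $C$ is empty. By Lemma B.3(c), $c_L<b$. The multiplier $\Lambda$ is constant on $[c_L,b]$.

By Lemma B.3(b), there is $\hat c\in[c_L,b]$ such that $q$ is constant on $[c_L,\hat c]$ and $(\hat c,b)\subseteq K$. On $(\hat c,b)$ we have $v=\psi$. By Lemma B.1 and (9), $t(c_L)=0$ and $Z(c_L)\ge0$. Where $q$ is constant, $t$ is constant and $Z$ increases. So $t(\hat c)=0$ and $Z(\hat c)\ge0$.

*Step 1: the slope of $\psi$.* On any subinterval of $(c_L,b)$ where $\psi'<1$, equation (10) gives $\lambda>0$. There $\psi-c$ is positive and strictly decreasing, and $\lambda$ is nonincreasing. So $\psi'$ is strictly increasing on that subinterval. By continuity, $\psi'$ strictly increases while it is below one, and it never falls below one after reaching it.

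*Step 2: a bound on profit.* Let $c\in[\hat c,b)$ with $c>0$ and $q(c)\le q_0$. We claim that
$$\psi'(c+)\ge r(q(c))\quad\Longrightarrow\quad Z(c)>0.\tag{16}$$
By Step 1 and $r<1$, the hypothesis gives $\psi'>r(q(c))$ on $(c,b)$. Since $b\in K$, Lemma B.1(d) yields
$$S(q(c))\ge k+\int_c^bq\psi'\,dx>r(q(c))\,[k+\Pi(c)].$$
Dividing by $r(q(c))$ proves (16).

*Step 3: the tax rises above $\hat c$.* We show that $Z(c)>0$ for $c\in(\hat c,b)$. By (9) and (16), it remains to consider $q(c)<q_0$ and $\psi'(c)<r(q(c))$.

Let $c'$ be the smallest point of $[\hat c,c]$ with $q(c')\le q_0$. Then $c'<c$ and $Z(c')\ge0$. For $x\in(c',c)$, Step 1 and (PT) give
$$\psi'(x)\le\psi'(c)<r(q(c))\le r(q(x))\le\rho(q(x)).$$
From $q'=-q\psi'/m$ and (1), we get $Z'=q(1-\psi'/\rho)>0$ on $(c',c)$. So $Z(c)>0$. By (8), $t$ is strictly increasing on $[\hat c,b)$.

*Step 4: monopoly prices below $c_L$.* Suppose $c_L>0$. We first show that $c_L\in K$. Otherwise, since $q(c_L)=q_M(c_L)<q(0)$, the point $s=\max(K\cap[0,c_L])$ exists and is below $c_L$. Then $q$ is constant on $[s,c_L]$ and $q(s)<q_M(s)$, so $s\notin C$. This contradicts Lemma B.3(b). Hence $c_L\in K$ and $Y(c_L)=0$.

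Let $m_L$ and $r_L$ be the values of $m$ and $r$ at $q_M(c_L)$, so that $v(c_L)-c_L=m_L$. If $\hat c>c_L$, Lemma B.3(a) gives $m_L\lambda(c_L)>1+\beta$. If $\hat c=c_L$, then $\psi(c_L)=v(c_L)$ and $Z(c_L)=0$, so (16) gives $\psi'(c_L+)<r_L$. In both cases, using (10) in the second,
$$m_L\lambda(c_L)>1+\beta-r_L>0.$$

For $c\in(0,c_L)$, the function $h$ in (5) therefore satisfies
$$\frac{h'(c)}{f(c)}=\rho(q_M(c))-1-\beta+m(q_M(c))\lambda(c)\ \ge\ r_L-1-\beta+m_L\lambda(c_L)>0.$$
Replacing $q$ by $q_M$ on $[0,c_L]$ is admissible in (RP), because $c_L\in C$. By strict concavity of $V$, the old value minus the new value is at most
$$\int_0^{c_L}h\,(q-q_M)\,dc=h(0)\,[\Pi(0)-\Pi_M(0)]+\int_0^{c_L}(\Pi-\Pi_M)\,h'\,dc\le0.$$
The bound is strict unless $q=q_M$ on $[0,c_L]$. Optimality thus forces $q=q_M$ and $t=0$ there.

Hence $t$ is zero on $[0,\hat c]$ and strictly increasing on $[\hat c,b)$. Lemma B.2 gives existence and the stated form. If $k=0$, a hard cap would have $v(b)=b<\psi(b)$, contrary to Lemma B.1(d). Finally, every optimum has $\Pi(b)=0<\Pi_M(b)$, so laissez-faire is not optimal. ∎
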